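# Online Learning of Noisy Data with a Margin

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online classification when the learner never sees an instance, but may draw $k$ copies of it, corrupted by unknown zero-mean noise of variance at most $\sigma^2$. If the clean data are linearly separable with margin $\gamma\ll\sigma$, averaging preserves the margin once $k$ is of order $(\sigma/\gamma)^2$. We show that the true threshold is the fourth root of this number: a long-run mistake rate $\varepsilon$ takes $\Theta(\sqrt{\sigma/\gamma}\,\log(1/\varepsilon))$ copies. At a constant noise level the same holds for polynomial and Gaussian kernels, in any dimension $d\ge2$. For Matérn kernels of smoothness $\nu$, the dependence on the margin is $\gamma^{-1/\min\{\nu,2\}}$, so smoothness helps up to two derivatives and no further. For all these kernels we determine the joint dependence of the minimax mistake rate on the numbers of copies and rounds, up to constants in the exponent. The algorithm is a Perceptron whose updates are weighted by an unbiased estimate of a Fejér kernel.

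## 1 Introduction

When a feature vector is the outcome of a measurement, the usual defence against error is to measure again. Repetition is often limited, however: a specimen is used up or a target moves, while new examples keep arriving. Cesa-Bianchi, Shalev-Shwartz and Shamir [1] introduced an online model for this situation, in which the learner queries noisy copies of each instance but is evaluated on the clean one. They proved that one copy does not suffice for sublinear regret, and that a random number of copies with an exponential tail suffices for analytic losses.

We ask what becomes of the Perceptron mistake bound in this model. *If the clean data are separable with margin $\gamma$, how many copies of each instance does the learner need?* Deciding whether a given prediction was wrong takes about $(\sigma/\gamma)^2$ copies. It turns out that the learner can do with far fewer, without ever finding out which of its predictions were mistakes.

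For the linear kernel, with $k$ copies and $T$ rounds, we show that the best mistake rate is
$$
\exp\Big(-\Theta\Big(\min\Big\{k\sqrt{\gamma/\sigma},\ \ (k\ln^3T)^{1/4}\sqrt{\gamma/\sigma},\ \ \ln T\Big\}\Big)\Big).
$$
The first term is a floor that no amount of data removes. The second describes how rounds substitute for copies. We extend this formula to the polynomial and Gaussian kernels of [1], with no dependence on the dimension. For kernels with fewer than two derivatives a further term appears, and we determine it as well. For linear predictors and large noise we also find the leading constant: $(\frac12+o(1))\gamma^{-1/2}\ln(1/\varepsilon)$ copies are necessary and sufficient. Finally, under the exponential-tail query budget of [1], the optimal number of mistakes for smooth kernels is $T^{1-\Theta(\sqrt{\gamma/\sigma})}$.

Related work is discussed next, and Sec. 2 defines the model. Sec. 3 explains the techniques, Sec. 4 states the results, and Sec. 5 contains the main proofs. Open questions are collected in Sec. 6, and three short proofs appear in the appendix.

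### 1.1 Related Work

The closest work is [1] and its journal version [2], which bound regret for convex losses. Applied to separable data with the exponential loss, Theorem 1 of [1] gives $O(T^{1-c\gamma})$ mistakes at a constant noise level. We replace $\gamma$ by $\sqrt\gamma$ in the exponent and show that this is optimal. The authors of [1] also ask whether nonlinear kernels admit stronger lower bounds on the number of copies. Our results show that for mistake bounds they do, if the kernel is rough. Littlestone [6] studied attribute errors for Winnow, and Loustau and Marteau [7] studied classification when the noise law is known.

That a population can be resolved more finely than its members is known from binomial mixtures. Tian, Kong and Valiant [11] recover a distribution of coin biases to Wasserstein distance $O(1/k)$ from $k$ tosses per coin. Vinayak et al. [12] obtain the rate $1/k+1/\sqrt{k\log T}$ with $T$ coins. Resolving the margin in this way would take order $1/\gamma$ copies.

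Our square root comes from the growth of Chebyshev polynomials just outside an interval. This phenomenon was used by Nisan and Szegedy [9] and, for one-sided approximation of halfspaces, by Kanade and Thaler [5]. Our lower bounds use its dual, moment matching, as in Wu and Yang [14]. The nearest construction is that of Dagan and Feldman [3], who match moments across a margin to prove lower bounds for non-interactive private learning. To our knowledge, the number of copies needed for separable data has not been determined before for any kernel.

## 2 Setting

Let $\Psi:\mathbb R^d\to\mathcal H$ be the feature map of a kernel, and write $w(x)=\langle w,\Psi(x)\rangle$. The learner knows $\gamma\in(0,1)$, $\sigma\in(0,1]$, $k\ge1$ and $T\ge2$. The adversary fixes a hidden $u\in\mathcal H$ with $\|u\|\le1$.

In round $t$ the learner chooses $w_t\in\mathcal H$, possibly at random. The adversary then chooses $x_t$ and $y_t\in\{\pm1\}$ with
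$$\|x_t\|\le1,\qquad y_t\,u(x_t)\ge\gamma .$$
The learner sees $y_t$ and may call an oracle $A_t$ at most $k$ times.

We call random vectors $Y_1,Y_2,\dots$ *$\tau$-estimates* of $z$ if each $Y_i$, conditionally on everything preceding it, has mean $z$ and satisfies $\mathbb E\|Y_i-z\|^2\le\tau^2$. Our only assumption on the noise is that the answers of $A_t$ are $\sigma$-estimates of $x_t$. Their law may depend on the example and may change between calls.

Let $M_t=\mathbf 1\{y_tw_t(x_t)\le0\}$, which the learner does not observe. The *mistake rate* is $\frac1T\sum_t\mathbb E M_t$, and $\varepsilon^*(k,T)$ is its minimax value.

We consider two families of kernels.

*Entire kernels.* These are the Gaussian kernels $e^{-\lambda\|x-x'\|^2}$ and the dot product kernels $Q(\langle x,x'\rangle)$, where $Q(a)=\sum_jQ_ja^j$ is a nonconstant entire function with $Q_j\ge0$. Linear and polynomial kernels are included. For this family we set $\nu=\infty$.

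*Matérn kernels* of smoothness $\nu>0$, with $\nu\notin\{1,2\}$. We use only the fact that $\mathcal H$ is the Sobolev space $H^{\nu+d/2}(\mathbb R^d)$, with an equivalent norm [13, Ch. 10]. The Laplace kernel $e^{-\|x-x'\|}$ has $\nu=1/2$.

Our bounds are expressed through
$$
n=\min\{k,\lceil\ln T\rceil\},\qquad D=\sigma\sqrt{n/k},\qquad 
\rho=\min\Big\{1,\ \sqrt{\frac\gamma D},\ \frac{\gamma^{1/\nu}}{D}\Big\}. \tag{1}
$$
Since $D\le1$, the last term of $\rho$ is redundant when $\nu>2$.

The letters $c,C$ denote positive constants that may change between occurrences. For entire kernels they depend only on $Q$ or $\lambda$. For Matérn kernels they depend on the kernel and on $d$. We write $|X|_2=(\mathbb E\|X\|^2)^{1/2}$, and $\mathbb E_t$ for expectation given the past and $(w_t,x_t,y_t)$.

## 3 Techniques

The algorithm rests on three ideas. The Perceptron tolerates any nonnegative weighting of its updates. A suitable weight can be a polynomial of low degree. A rough estimate of the instance shrinks the region on which that polynomial has to be controlled.

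### 3.1 A Weighted Perceptron

We use the standard analysis of Novikoff [10] and Zinkevich [15] in the following form.

**Lemma 1.** *Let $w_1=0$, and let $w_{t+1}$ be the projection of $w_t+g_t/\sqrt{VT}$ onto the unit ball. Suppose that $\mathbb E_t\|g_t\|^2\le V$ and $\mathbb E_t\langle u-w_t,g_t\rangle\ge\alpha M_t-\beta$, where $\alpha>0$. Then the mistake rate is at most $(\beta+\sqrt{V/T})/\alpha$.*

*Proof.* With $\eta=1/\sqrt{VT}$,
$$\|w_{t+1}-u\|^2\le\|w_t-u\|^2-2\eta\langle u-w_t,g_t\rangle+\eta^2\|g_t\|^2 .$$
Summing gives $\sum_t\mathbb E\langle u-w_t,g_t\rangle\le\frac1{2\eta}+\frac{\eta VT}2=\sqrt{VT}$. ∎

Write $a=y_tw_t(x_t)$. If $\mathbb E_tg_t=\varphi(a)y_t\Psi(x_t)$ with $\varphi\ge0$, then the progress $\mathbb E_t\langle u-w_t,g_t\rangle$ is at least $(\gamma-a)\varphi(a)$. This should be large for $a\le0$ and not very negative for $a\ge\gamma$. There is no need for $\varphi$ to approximate a step function, and this freedom is what saves copies.

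### 3.2 Unbiased Estimators for Fejér Weights

Let $\mathsf T_m$ be the Chebyshev polynomial of degree $m$, and define
$$
F_m(s)=\frac{\mathsf T_m(1+2s)-1}{2s}=\prod_{j=1}^{m-1}4\Big(s+\sin^2\frac{\pi j}m\Big).
$$
The product formula follows by comparing roots and leading coefficients. As in [1], we estimate a product by spending a fresh sample on each factor:
$$
\hat F_m(S_1,\dots,S_{m-1})=\prod_{j=1}^{m-1}4\Big(S_j+\sin^2\frac{\pi j}m\Big).
$$

**Lemma 2.**

*(a) We have $F_m(-\sin^2\theta)=\sin^2(m\theta)/\sin^2\theta$, and $sF_m(s)=\sinh^2(m\operatorname{arsinh}\sqrt s)$ for $s\ge0$. Hence $F_m(s)\ge0$ and $sF_m(s)\ge-1$ for $s\ge-1$. If $m$ is odd, then $F_m\ge0$ on $\mathbb R$.*

*(b) If each $S_j$, given the preceding ones, has mean $s$ and second moment at most $b^2$, then $\mathbb E\hat F_m=F_m(s)$ and $|\hat F_m|_2\le(4+4b)^{m-1}$.*

*Proof.* For (a), use $\mathsf T_m(\cos2\theta)=\cos 2m\theta$ and $\mathsf T_m(\cosh2\theta)=\cosh2m\theta$. For odd $m$, the factors $j$ and $m-j$ pair up into squares. For (b), take conditional expectations one factor at a time, starting from the last. ∎

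The square root is already visible. Take the linear kernel and $s=(\gamma-a)/(1-\gamma)\ge-1$. Estimate $F_k(s)$ from $k-1$ copies, and let $g_t$ be this estimate times $y_t$ times the last copy. The progress is at least
$$(1-\gamma)\,sF_k(s)\ \ge\ (1-\gamma)\big(\cosh^2(k\operatorname{artanh}\sqrt\gamma)\,M_t-1\big).$$
The second moment of $g_t$ is bounded independently of $T$, so Lemma 1 gives
$$
\limsup_{T\to\infty}\varepsilon^*(k,T)\le\operatorname{sech}^2(k\operatorname{artanh}\sqrt\gamma)\le4e^{-2k\sqrt\gamma}. \tag{2}
$$

### 3.3 Localizing the Instance

The variance bound for $\hat F_m$ is exponential in $m$, so we keep the degree below a multiple of $\ln T$. Surplus copies are averaged in $n$ batches, which lowers the noise level to order $D$. We then replace the unit ball by a ball of radius $O(D)$ around a *pilot* estimate of the instance. Outside that ball the polynomial grows quickly, so the pilot needs light tails even though the noise has only two moments.

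We use the median of Nemirovski and Yudin [8] (see also [4]). The pilot of $Y_1,\dots,Y_N$ is a point $Y_i$ that minimizes the radius of the smallest ball centered at $Y_i$ containing more than half of the points. The next lemma is proved in Appendix A.

**Lemma 3.** *Let $\hat z$ be the pilot of $N$ $\tau$-estimates of $z$. Put $\Delta=100\tau$ and $R=\max\{1,\|\hat z-z\|/\Delta\}$. For $0\le j\le N/2$,*
$$\mathbb E\big[(16R)^j\mathbf 1\{R>1\}\big]\le\tfrac12 .$$

Rough kernels raise another difficulty, because $\Psi$ has no power series. We cover the pilot ball by small cells. For each cell we bound $y_tw_t$ from above, up to a fraction of $\gamma$, by a *quadratic* function that is accurate on that cell. The weight $F_m$ is applied to the quadratic, and a second polynomial selects the cell. The two degrees add, whereas they would multiply if we composed $F_m$ with a global polynomial approximation of $w_t$.

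## 4 Main Results

### 4.1 Algorithm

The same outer loop serves all kernels. Only the subroutine that produces the update changes.

> **Algorithm 1** (Fejér Perceptron). Parameters: an odd degree $m$ and a bound $V$.
>
> Set $w_1=0$. For $t=1,\dots,T$:
> 1. Predict with $w_t$, and receive $y_t$ and $A_t$.
> 2. Compute an update $g_t$ using at most $k$ calls to $A_t$.
> 3. Let $w_{t+1}$ be the projection of $w_t+g_t/\sqrt{VT}$ onto the unit ball.

**Theorem 1.** *Let the kernel be entire and let $T\ge\gamma^{-3}$. If the kernel is not linear, assume also that $k\ge20\ln(1/\gamma)$. Then Algorithm 1 can be implemented with mistake rate at most $Ce^{-cn\rho}$.*

The extra assumption can be dropped when $\sigma\ge\gamma\ln^2(1/\gamma)$. In that case a smaller $k$ gives $n\rho\le k\sqrt{\gamma/\sigma}\le20$, and the bound is trivial.

**Theorem 2.** *Let the kernel be Matérn and let $T\ge\gamma^{-3}$. For every $k$, Algorithm 1 can be implemented with mistake rate at most $Ce^{-cn\rho}$.*

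Here we describe the subroutine for entire kernels. Its input consists of estimates of $z=y_t\Psi(x_t)$, which are constructed in Sec. 5.2.

> **Subroutine 1.** Input: $w$ with $\|w\|\le 1$, and $\tau$-estimates $Y_1,\dots,Y_{5m}$ of $z$.
> 1. Let $\hat z$ be the pilot of $Y_1,\dots,Y_{4m}$. Put $\Delta=100\tau$ and $\Lambda=\gamma+2\Delta$.
> 2. If $\langle w,\hat z\rangle>\Delta$, return $g=0$.
> 3. Define $q(Y)=\max\{\langle w,\hat z\rangle,-\Delta\}+\langle w,Y-\hat z\rangle$ and $S_j=(\gamma-q(Y_{4m+j}))/\Lambda$.
> 4. Return $g=\hat F_m(S_1,\dots,S_{m-1})\,Y_{5m}$.

**Lemma 4.** *Let $m$ be odd, $\langle u,z\rangle\ge\gamma$ and $M=\mathbf 1\{\langle w,z\rangle\le0\}$. Then*
$$
\mathbb E\|g\|^2\le(\|z\|^2+\tau^2)(16^{2m}+1),\qquad
\mathbb E\langle u-w,g\rangle\ge\Lambda\Big(\tfrac12\sinh^2\big(m\operatorname{arsinh}\sqrt{\gamma/\Lambda}\big)M-2\Big).
$$

*Proof.* Condition on the first $4m$ estimates, and suppose that step 3 is reached. Put $s=(\gamma-q(z))/\Lambda$. Since $q(z)\ge\langle w,z\rangle$ and $F_m\ge0$, the conditional progress is
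$$F_m(s)\langle u-w,z\rangle\ge\Lambda sF_m(s).$$
With $R$ as in Lemma 3, we have $|q(z)|\le2R\Delta$, so $|s|$ and $|S_j|_2$ are at most $2R$. By Lemma 2(b), both $|\hat F_m|_2$ and $|sF_m(s)|$ are at most $(16R)^m$. Lemma 3 now gives the second moment bound. It also shows that the event $R>1$ contributes at least $-\Lambda/2$ to the progress.

On the event $R=1$, either $g=0$ or $s\ge-1$, so the conditional progress is at least $-\Lambda$. If moreover $M=1$, then step 3 is reached and
$$q(z)=\max\{\langle w,z\rangle,\ \langle w,z-\hat z\rangle-\Delta\}\le0,$$
so $s\ge\gamma/\Lambda$. Since $\mathbb P(R=1)\ge1/2$, Lemma 2(a) completes the proof. ∎

### 4.2 Kernel Examples

Let $\varepsilon$ be small and put $L=\ln(1/\varepsilon)$. Theorems 1 and 2 give mistake rate $\varepsilon$ once $n\rho\ge CL$. For $\sigma\ge\gamma$, substituting (1) shows that this is equivalent, up to constants, to
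$$
k\gtrsim L\Big(\sqrt{\frac\sigma\gamma}+\frac{\sigma}{\gamma^{1/\nu}}\Big)
\qquad\text{and}\qquad
\ln T\gtrsim L+\Big(\frac{\sigma^2L^4}{\gamma^2k}\Big)^{1/3}+\frac{\sigma^2L^2}{\gamma^{2/\nu}k}. \tag{3}
$$
The terms involving $\nu$ can be omitted when $\nu>2$. Theorem 3 below shows that both conditions are necessary.

The table takes $\sigma$ and $\varepsilon$ to be constants. Its middle column is the number of copies at which averaging brings $\Psi(x_t)$ within a fraction of $\gamma$ of its true value.

| Kernel | Averaging | Optimal number of copies |
|---|---|---|
| Linear, polynomial, Gaussian, Matérn with $\nu>2$ | $\gamma^{-2}$ | $\Theta(\gamma^{-1/2})$ |
| Matérn with $\nu=3/2$ | $\gamma^{-2}$ | $\Theta(\gamma^{-2/3})$ |
| Laplace | $\gamma^{-4}$ | $\Theta(\gamma^{-2})$ |

These savings are paid for in rounds. For smooth kernels, using $K$ times fewer copies than averaging requires $\exp(\Theta(K^{1/3}))$ rounds, up to factors polynomial in $1/\gamma$. For the Laplace kernel it requires $\exp(\Theta(K))$ rounds.

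### 4.3 Fewer Copies Are Not Enough

**Theorem 3.** *For every kernel of Sec. 2 with $d\ge2$, there is a constant $C_0$ such that, whenever $C_0\gamma\le\sigma\le1$,*
$$\varepsilon^*(k,T)\ge\max\{ce^{-Cn\rho},\ 1/(2T)\}\qquad\text{for all }k\text{ and }T.$$
*This holds even if the learner may predict with arbitrary functions, the examples are i.i.d., and the copies of each instance are i.i.d. and bounded.*

The threshold $\nu=2$ has a simple explanation. Against a suitable oracle, the learner can effectively observe only $n$ moments of data lying on a segment of length about $D$. Moments detect a stray point at distance $D/n^2$ beyond the end of the segment. Inside a gap in the segment, they detect it only at distance $D/n$. Every kernel can separate a point lying about $\gamma$ beyond the end, and a kernel with $\nu<2$ can also separate a point inside a gap of width about $\gamma^{1/\nu}$. At a constant noise level, the gap is then the better hiding place.

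For linear predictors and large noise, even the constant in the exponent of (2) is optimal.

**Theorem 4.** *Let the kernel be linear, $\sigma\ge1/2$ and $d\ge k\sqrt\gamma+2$. As $\gamma\to0$ and $k\sqrt\gamma\to\infty$, both $\liminf_T\varepsilon^*(k,T)$ and $\limsup_T\varepsilon^*(k,T)$ equal*
$$\exp\big(-(2+o(1))\,k\sqrt\gamma\big).$$

Our last statement concerns the query budget of [1].

**Corollary 5.** *Fix $p>1$. Replace the cap $k$ by the requirement that, for every $j\ge0$, each round uses more than $j$ calls with probability at most $p^{-j}$. Let $d\ge2$, $C_0\gamma\le\sigma\le1$ and $T\ge\gamma^{-C}$. Then the minimax expected number of mistakes lies between $cT^{1-C\theta}$ and $CT^{1-c\theta}$, where*
$$\theta=\min\{\sqrt{\gamma/\sigma},\ \gamma^{1/\nu}/\sigma\}$$
*and the constants may also depend on $p$.*

## 5 Proofs

Theorem 4 and Corollary 5 are proved in Appendices B and C.

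### 5.1 Preliminary Result

In both upper bounds, $m$ is the largest odd integer not exceeding $c_1n$, for a small constant $c_1$. The theorems are trivial when $n\rho$ is bounded. We may therefore assume that $n\rho$ exceeds a large constant, chosen after $c_1$. In particular $m\ge c_1n/3$.

**Lemma 5.** *Suppose that, for some $\Lambda\ge\gamma$ and constants $c_0>0$ and $C_1\ge4$,*
$$
\mathbb E_t\|g_t\|^2\le V:=C_1^m,\qquad 
\mathbb E_t\langle u-w_t,g_t\rangle\ge\Lambda\big(c_0\sinh^2(c_0m\rho)M_t-C_1\big). \tag{4}
$$
*If $c_1\le1/(10\ln C_1)$ and $T\ge\gamma^{-3}$, then the mistake rate is at most $Ce^{-cn\rho}$.*

*Proof.* We have $V\le e^{n/10}\le2T^{1/10}$, so $\sqrt{V/T}\le2\gamma\le2\Lambda$. By Lemma 1, the rate is at most $\min\{1,C/\sinh^2(c_0m\rho)\}\le Ce^{-cn\rho}$. ∎

In the applications below, $C_1$ does not depend on $c_1$.

### 5.2 Proof of Theorem 1

**The linear kernel.** Form $n$ batches of $\lfloor k/n\rfloor\ge k/(2n)$ copies each. The batch means, multiplied by $y_t$, are $2D$-estimates of $y_tx_t$. Pass $5m\le n$ of them to Subroutine 1. Then $\gamma/\Lambda=\gamma/(\gamma+400D)\ge c\rho^2$, and Lemma 4 gives (4).

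**Estimating the feature map.** Every entire kernel has a feature map of the form
$$\Psi(x)=\sum_{j\ge0}B_j(x,\dots,x),$$
where $B_j$ is $j$-linear and $\|B_j(x_1,\dots,x_j)\|\le b_j\prod_i\|x_i\|$. The numbers $b_j$ do not depend on $d$, and $\sum_jb_jr^j<\infty$ for every $r$.

Indeed, for dot product kernels take $B_j=\sqrt{Q_j}\,x_1\otimes\dots\otimes x_j$ in $\bigoplus_j(\mathbb R^d)^{\otimes j}$. For the Gaussian kernel, multiply the series obtained from $Q(a)=e^{2\lambda a}$ by the series of $e^{-\lambda\langle x,x\rangle}$. Working in this tensor space is harmless, since a vector and its projection onto the closed span of the features define the same function.

We use the random-length estimator of [1], with a control variate added. Draw one copy of $x$ and project it onto the unit ball, obtaining $\bar x$ with $|\bar x-x|_2\le\sigma$. Draw $G$ with $\mathbb P(G=j)=2^{-j-1}$ for $j\ge0$, and then draw copies $\tilde x_1,\dots,\tilde x_G$. Set
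$$\tilde\Psi=\Psi(\bar x)+2^{G+1}\big(B_G(\tilde x_1,\dots,\tilde x_G)-B_G(\bar x,\dots,\bar x)\big).$$
Then $\mathbb E\tilde\Psi=\Psi(x)$. Each copy has conditional second moment at most 2, so replacing one argument at a time gives
$$|B_j(\tilde x_1,\dots,\tilde x_j)-B_j(x,\dots,x)|_2\le jb_j2^{j/2}\sigma,\qquad |B_j(\bar x,\dots,\bar x)-B_j(x,\dots,x)|_2\le jb_j\sigma .$$
Consequently,
$$|\tilde\Psi-\Psi(x)|_2\le\sigma\sum_jjb_j+\sigma\Big(\sum_j2^{2j+3}j^2b_j^2\Big)^{1/2}\le C\sigma .$$

Form $\lfloor k/6\rfloor$ such estimates and average them in $5m$ batches. For small $c_1$, each batch contains at least $k/(2n)$ estimates. After multiplication by $y_t$ we obtain $CD$-estimates of $y_t\Psi(x_t)$, and Lemma 4 gives (4) as before.

**Enforcing the cap.** So far we have ignored the limit of $k$ calls. For the analysis, let calls beyond the $k$-th return $x_t$ exactly. Since $\mathbb E(3/2)^{G+1}=3$, Markov's inequality shows that the total number of calls exceeds $k$ with probability at most $3^{k/6}(2/3)^k\le e^{-k/5}$.

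The actual algorithm draws all the lengths $G$ first, and sets $g_t=0$ if too many calls would be needed. This does not increase the second moment. Since $V\le e^{k/10}$, Cauchy–Schwarz shows that it changes the progress by at most
$$2\sqrt{Ve^{-k/5}}\le2e^{-k/20}\le2\gamma\le2\Lambda .$$
The term $-2$ in Lemma 4 thus becomes $-4$, and (4) still holds. Lemma 5 completes the proof. ∎

### 5.3 Proof of Theorem 2

Put $\mu=\min\{\nu,2\}$. By the Sobolev embedding theorem, the unit ball of $\mathcal H$ is bounded in $C^{0,\nu}(\mathbb R^d)$ if $\nu<1$, in $C^{1,\nu-1}(\mathbb R^d)$ if $1<\nu<2$, and in $C^2(\mathbb R^d)$ if $\nu>2$.

For $\xi,v\in\mathbb R^d$, let $L_\xi v\in\mathcal H$ represent the functional $w\mapsto\langle\nabla w(\xi),v\rangle$. If $\nu<1$, set $L_\xi=0$ instead. Define the affine map $\Psi_\xi(x)=\Psi(\xi)+L_\xi(x-\xi)$. For some constant $H\ge1$ and all $x,\xi$,
$$\|\Psi(\xi)\|\le H,\qquad\|L_\xi\|\le H,\qquad\|\Psi(x)-\Psi_\xi(x)\|\le H\|x-\xi\|^\mu .$$

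As in the linear case, batching provides $n$ estimates of $x=x_t$ with $\tau=2D$. Set
$$
\Delta=200D,\quad\delta=\Big(\frac\gamma{4H}\Big)^{1/\mu},\quad\kappa=\frac\gamma{4\delta^2},\quad h=\min\{\delta,\Delta\},\quad\Lambda=\gamma+3H\Delta+4\kappa\Delta^2 .
$$
Since $\mu\le2$,
$$Hr^\mu=\tfrac\gamma4(r/\delta)^\mu\le\tfrac\gamma4+\kappa r^2\qquad\text{for all }r\ge0. \tag{5}$$
By (1), $\gamma/\Lambda\ge c\rho^2$ and $h/\Delta\ge c\rho$. Let $l$ be the largest odd integer not exceeding $2\Delta/h$. Then $l\ge2\Delta/(3h)$, and $l\le m$ because $n\rho$ is large.

> **Subroutine 2.** Input: $w$, $y$, and $2D$-estimates of $x$.
> 1. Let $\hat x$ be the pilot of $8(d+1)m$ estimates. Let $\mathcal N$ be a maximal $h$-separated subset of the ball of radius $\Delta$ around $\hat x$.
> 2. Call $\xi\in\mathcal N$ *active* if $yw(\xi)\le Hh+\gamma/4$. For active $\xi$, define the following polynomials in $x$:
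> $$q_\xi=\max\{yw(\xi),-Hh\}+y\langle w,L_\xi(x-\xi)\rangle+\kappa\|x-\xi\|^2,$$
> $$s_\xi=\frac{3\gamma/4-q_\xi}\Lambda,\qquad J_\xi=\Big(l^{-2}F_l\Big(-\frac{\|x-\xi\|^2}{4\Delta^2}\Big)\Big)^d .$$
> 3. Return an unbiased estimate $g$ of $\sum_{\xi\text{ active}}J_\xi\,F_m(s_\xi)\,y\Psi_\xi(x)$.

In step 3, $F_l$ and $F_m$ are expanded into their factors, and each factor, as well as $\Psi_\xi$, receives fresh estimates. We replace $x-\xi$ by $Y-\xi$, and $\|x-\xi\|^2$ by $\langle Y-\xi,Y'-\xi\rangle$. The same estimates serve all $\xi$. In total at most $10(d+1)m\le n$ are used. The selector $J_\xi$ is a power of the Fejér kernel, as in Jackson's approximation theorem.

We now verify (4), conditioning first on the estimates used in step 1. Let $R$ be as in Lemma 3.

**Progress.** By (5), $y\langle u,\Psi_\xi(x)\rangle\ge3\gamma/4-\kappa\|x-\xi\|^2$. By definition, $y\langle w,\Psi_\xi(x)\rangle\le q_\xi-\kappa\|x-\xi\|^2$. Both $J_\xi$ and $F_m$ are nonnegative, so the conditional progress is at least
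$$\Lambda\sum_{\xi\text{ active}}J_\xi\,s_\xi F_m(s_\xi). \tag{6}$$

**Moments.** Each fresh estimate satisfies $|Y-\xi|_2\le3R\Delta$. Hence the estimates of $s_\xi$ have $L^2$ norm at most
$$(\gamma+4HR\Delta+9\kappa R^2\Delta^2)/\Lambda\le3R^2 .$$
The estimates of $\|x-\xi\|^2/(4\Delta^2)$ obey the same bound. So every estimated factor of $F_m$ or $F_l$ has $L^2$ norm at most $16R^2$, and each summand has at most $(d+1)m-1$ such factors. Also $|\Psi_\xi(Y)|_2\le CR$, and comparing volumes gives
$$|\mathcal N|\le(1+2\Delta/h)^d\le(4m)^d\le4^{dm}.$$
It follows that the sum in (6) has absolute value at most $(16R)^{2(d+1)m}$, and that conditionally $|g|_2\le C(16R)^{2(d+1)m}$. By Lemma 3, $\mathbb E\|g\|^2\le C^m$, and the event $R>1$ contributes at least $-\Lambda/2$ to the progress.

**The event $R=1$.** Here $\|x-\xi\|\le2\Delta$ for all $\xi\in\mathcal N$. Thus every active $\xi$ has $q_\xi\le\Lambda$, so $s_\xi\ge-1$ and $s_\xi F_m(s_\xi)\ge-1$. Write $\|x-\xi\|=2\Delta\sin\phi$ with $\phi\in[0,\pi/2]$. By Lemma 2(a),
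$$J_\xi=\Big(\frac{\sin l\phi}{l\sin\phi}\Big)^{2d}\le\min\Big\{1,\Big(\frac{3h}{\|x-\xi\|}\Big)^{2d}\Big\}.$$
At most $C2^{id}$ points of $\mathcal N$ lie within distance $2^ih$ of $x$. Summing over $i\ge0$ gives $\sum_\xi J_\xi\le C$. The negative terms in (6) therefore total at least $-C\Lambda$.

Suppose in addition that $yw(x)\le0$. By maximality of $\mathcal N$, some $\xi$ has $\|x-\xi\|\le h$. For this point,
$$yw(\xi)+y\langle w,L_\xi(x-\xi)\rangle\le Hh^\mu\le\gamma/4,\qquad|\langle w,L_\xi(x-\xi)\rangle|\le Hh .$$
So $\xi$ is active and $q_\xi\le\gamma/4+\kappa h^2\le\gamma/2$. This gives $s_\xi\ge\gamma/(4\Lambda)\ge c\rho^2$. Moreover $\sin\phi\le1/l$, so $l\phi\le\pi/2$ and $J_\xi\ge(2/\pi)^{2d}$. This point contributes at least $c\Lambda\sinh^2(cm\rho)$ to (6).

Since $\mathbb P(R=1)\ge1/2$, we obtain (4), and Lemma 5 completes the proof. ∎

### 5.4 Proof of Theorem 3

We first use Chebyshev extrapolation to hide a point mass from the first $n$ moments.

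**Lemma 6.** *Let $b>0$, $0<r<1$ and $n\ge1$. Let $S$ be either $[r^2b,b]$ or $\{s:rb\le|s|\le b\}$. There are probability measures $P$ on $S$ and $P'$ on $S\cup\{0\}$ with the same first $n$ moments, such that*
$$P'(\{0\})=\operatorname{sech}^2(n\operatorname{artanh}r).$$

*Proof.* Let $S=[r^2b,b]$. The polynomial $f(s)=\mathsf T_n\big(\frac{b+r^2b-2s}{b-r^2b}\big)$ takes the values $f(s_i)=(-1)^i$ at points $s_0<\dots<s_n$ of $S$. By Lagrange interpolation, every polynomial $q$ of degree at most $n$ satisfies $q(0)=\sum_i\ell_iq(s_i)$, where $\ell_i=\prod_{j\ne i}s_j/(s_j-s_i)$ has sign $(-1)^i$.

Taking $q=1$ and $q=f$ gives $\sum_i\ell_i=1$ and $\sum_i|\ell_i|=f(0)=\cosh(2n\operatorname{artanh}r)$. So the positive weights sum to $Z=\cosh^2(n\operatorname{artanh}r)$. Let $P$ give mass $\ell_i/Z$ to $s_i$ for even $i$. Let $P'$ give mass $|\ell_i|/Z$ to $s_i$ for odd $i$, and mass $1/Z$ to $0$.

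For the second set, apply this construction to $[r^2b^2,b^2]$, take square roots, and attach a uniformly random sign. ∎

**Lemma 7.** *Let $n,D$ be as in (1), let $b=D/8$ and $r\le1/2$, and let $S$ be as in Lemma 6. Suppose there are a point $x_0$ with $\|x_0\|\le1/2$, unit vectors $v_{\pm1}$, and $u_{\pm1}$ in the unit ball of $\mathcal H$, such that*
$$y\,u_\omega(x_0+sv_y)\ge\gamma\quad\text{and}\quad\omega\,u_\omega(x_0)\ge\gamma\qquad\text{for all }y,\omega\in\{\pm1\},\ s\in S. \tag{7}$$
*Then every learner has mistake rate at least $\frac3{16}e^{-4nr}$ against some adversary.*

*Proof.* Adversary $\omega$ draws $y$ uniformly. It draws $s$ from $P'$ if $y=\omega$ and from $P$ otherwise, and sets $x=x_0+sv_y$. By (7), $u_\omega$ separates these examples with margin $\gamma$. The copies are $x_0+\sigma\zeta_iv_y$, where the $\zeta_i$ are independent signs of mean $s/\sigma$. We may give the learner all $k$ of them.

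Given $y$, the density of $(\zeta_1,\dots,\zeta_k)$ with respect to the uniform distribution is
$$\sum_{I\subseteq[k]}\mathbb E\big[(s/\sigma)^{|I|}\big]\prod_{i\in I}\zeta_i .$$
The coefficients for the two adversaries agree when $|I|\le n$, and otherwise differ by at most $2(b/\sigma)^{|I|}$. If $n=k$, the two laws coincide. If not, then $n\ge\ln T$. Parseval's identity and $\binom kj\le(ek/j)^j$ bound the total variation distance in one round by
$$
\Big(\sum_{j>n}\binom kj\Big(\frac n{64k}\Big)^j\Big)^{1/2}\le\Big(\sum_{j>n}e^{-3j}\Big)^{1/2}\le\frac{e^{-n}}4\le\frac1{4T}.
$$
In both cases, the laws of the observed histories are within distance $1/4$.

For uniformly random $\omega$ it follows that $\mathbb P(\omega w_t(x_0)\le0)\ge3/8$. Independently of the past, the example in round $t$ is $(x_0,\omega)$ with probability $P'(\{0\})/2\ge e^{-4nr}/2$. ∎

It remains to construct the functions in (7). Below, $x_1,x_2$ denote coordinates, and $\chi$ is a smooth function equal to 1 for $\|x\|\le1$ and to 0 for $\|x\|\ge2$.

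**A point beyond the end of a segment.** Let $x_0=e_2/2$ and $v_y=ye_1$. For each of our kernels there are $f_0,f_1\in\mathcal H$ with $f_0\ge1$ and $f_1=sf_0$ at the points $x_0+se_1$, $|s|\le1/2$:

- For a dot product kernel, choose $j\ge1$ with $Q_j>0$, and take $f_0=(2x_2)^j$ and $f_1=x_1(2x_2)^{j-1}$.
- For a Gaussian kernel, take $f_0=e^{\lambda(1-\|x\|^2)}$ and $f_1=x_1f_0$.
- For a Matérn kernel, take $f_0=\chi$ and $f_1=x_1\chi$.

In the first two cases these functions are multiples of coordinates of the feature map in Sec. 5.2, so their norms are bounded independently of $d$.

Put $W=1+\|f_0\|+\|f_1\|$ and $C_0=64W$. Then $W\gamma\le1$, and
$$u_\omega=f_1/W+\omega\gamma f_0$$
lies in the unit ball and satisfies (7) for $2W\gamma\le s\le b$. The adversary that always plays $(x_0,\omega)$, for a random $\omega$, forces a mistake in round 1 with probability at least $1/2$. Hence $\varepsilon^*\ge1/(2T)$.

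Let $r=\sqrt{16W\gamma/D}$, so that $r^2b=2W\gamma$. If $r\le1/2$, Lemma 7 applies. If $r>1/2$, then $D<64W\gamma\le\sigma$. In that case $n<k$, so $n\ge\ln T$ and $\varepsilon^*\ge e^{-n}/2$. Either way,
$$\varepsilon^*(k,T)\ge c\exp\big(-Cn\min\{1,\sqrt{\gamma/D}\}\big). \tag{8}$$
This proves the theorem for $\nu>2$.

**A point inside a gap.** Let $\nu<2$, $x_0=0$, $v_{+1}=e_1$ and $v_{-1}=e_2$. The function
$$\psi(x)=\frac{x_1^2-x_2^2}{\|x\|^2}\big(\chi(x/2)-\chi(x)\big)$$
vanishes near the origin, and is smooth and compactly supported. For $0<\delta\le1$, put $a_j=2^{j-1}\delta$ and
$$u_\omega(x)=\gamma\Big(\omega\chi(x/a_0)+\sum_{j\ge0:\ a_j\le1}\psi(x/a_j)\Big).$$
Then $u_\omega(0)=\omega\gamma$. The sum telescopes, so $u_\omega(x)=\gamma(x_1^2-x_2^2)/\|x\|^2$ for $\delta\le\|x\|\le1$. Thus (7) holds for $\delta\le|s|\le b$.

A change of variables in the Fourier transform gives
$$\|f(\cdot/a)\|_{H^{\nu+d/2}}\le a^{-\nu}\|f\|_{H^{\nu+d/2}}\qquad\text{for }0<a\le1 .$$
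Summing the geometric series, $\|u_\omega\|\le C_2\gamma\delta^{-\nu}$ for a constant $C_2$.

Take $\delta=(C_2\gamma)^{1/\nu}$ and $r=\delta/b$. If $r\le1/2$, Lemma 7 gives $\varepsilon^*\ge c\exp(-Cn\gamma^{1/\nu}/D)$, which together with (8) proves the theorem. If $r>1/2$, then $\gamma^{1/\nu}/D\ge c$, and (8) alone suffices. ∎

## 6 Future Work

Our constants for Matérn kernels depend on $d$, and we do not know whether they must. The values $\nu=1,2$ are excluded because the Sobolev embeddings we use fail there, and logarithmic corrections may appear. The leading constant in the exponent remains open for small noise and for short horizons. It would also be useful to adapt to an unknown margin, and to determine how many margin violations a learner with so few copies can tolerate.

## A Proof of Lemma 3

Suppose that more than half of the points lie within distance $r\ge\tau$ of $z$. Then the ball defining the pilot has radius at most $2r$ and contains one of these points, so $\|\hat z-z\|\le3r$.

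By Chebyshev's inequality, applied conditionally, and a union bound over subsets, the supposition fails with probability at most $2^N(\tau^2/r^2)^{N/2}$. Hence $\mathbb P(R>a)\le(0.06/a)^N$ for $a\ge1$. Integrating this tail, for $j\le N/2$,
$$\mathbb E\big[(16R)^j\mathbf 1\{R>1\}\big]\le16^j(0.06)^N\frac N{N-j}\le2(0.24)^N\le\tfrac12 .\qquad∎$$

## B Proof of Theorem 4

The upper bound is (2). For the lower bound, put
$$m=\lceil k\sqrt\gamma\rceil+1,\qquad b=\sqrt{1-\gamma},\qquad r^2=\frac{\gamma m}{(m-1)(1-\gamma)} .$$
Let $P,P'$ be given by Lemma 6 for $S=[r^2b,b]$, with $k$ matching moments. Since $d\ge m$, there are unit vectors $v_1,\dots,v_m$ orthogonal to $e_1$ with $\langle v_i,v_j\rangle=-1/(m-1)$ for $i\ne j$. They sum to zero.

Adversary $i$ uses the unit vector $u_i=be_1+\sqrt\gamma\,v_i$ and the label $+1$. In each round it draws $j$ uniformly, draws $s$ from $P'$ if $j=i$ and from $P$ otherwise, and sets $x=se_1+\sqrt\gamma\,v_j$. Then $\|x\|\le1$. If $j=i$, then $\langle u_i,x\rangle\ge\gamma$. If $j\ne i$, then $\langle u_i,x\rangle\ge r^2b^2-\gamma/(m-1)=\gamma$.

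The oracle replaces $s$ by $b$ with probability $s/b$, and by $0$ otherwise. The variance is at most $1/4\le\sigma^2$. Given $j$, the law of $k$ copies depends only on the first $k$ moments of $s$. Therefore $w_t$ has the same law under all $m$ adversaries.

Every $w$ satisfies $\langle w,v_i\rangle\le0$ for some $i$, and adversary $i$ plays $\sqrt\gamma\,v_i$ with probability $P'(\{0\})/m$. Averaging over $i$,
$$\varepsilon^*(k,T)\ge m^{-2}\operatorname{sech}^2(k\operatorname{artanh}r)\qquad\text{for every }T.$$
Finally, $r=(1+o(1))\sqrt\gamma$ and $\ln m=o(k\sqrt\gamma)$. ∎

## C Proof of Corollary 5

If $k$ is of order $\ln T$, then $n\rho$ is of order $\theta\ln T$.

For the upper bound, take $k=\lceil\frac12\log_pT\rceil$. This is at least $20\ln(1/\gamma)$ when $T\ge\gamma^{-C}$. In each round, with probability $q=p^{-(k-1)}\ge T^{-1/2}$, compute the update of Theorem 1 or 2 and divide it by $q$. Otherwise make no calls and no update. This meets the tail requirement, leaves the expected progress unchanged, and replaces $V$ by $V/q\le2T^{3/5}$. For $T\ge\gamma^{-5}$ we have $\sqrt{V/(qT)}\le2\gamma$, so the proof of Lemma 5 still applies.

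For the lower bound, take $k=\lceil3\log_pT\rceil$. A learner meeting the tail requirement exceeds $k$ calls in some round with probability at most $T^{-2}$. Stop it just before that happens and predict arbitrarily afterwards. The result is a learner with cap $k$, whose mistake rate differs by at most $T^{-2}$. For $T\ge4$, this difference is at most half the lower bound of Theorem 3. ∎
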